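\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Note}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Best Arm Identification in Linear Bandits\\ Without the Logarithmic Gap Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence best arm identification in a linear bandit with $K$ arms in $\mathbb R^d$. Every $\delta$-PAC algorithm needs $2\rho^*\log\frac1{2.4\delta}$ samples under standard Gaussian noise, where $\rho^*$ is the value of an instance-dependent design problem. The guarantees of the elimination algorithms PELEG, RAGE and Peace multiply $\rho^*$ by a number of phases that is logarithmic in the smallest gap $\Delta_{\min}$. We remove this factor. For gaps at most $1$, our algorithm LENS uses $O\big(\rho^*\log(K\log(e/\Delta_{\min})/\delta)\big)$ samples, with high probability and in expectation. LENS runs multiplicative weights over the candidate answers, samples from proportionally fair designs, and gives a bonus to candidates of low lens depth. It is deterministic, takes polynomial time per sample, and calls no optimization oracle. Adding a sequential test gives the exact leading term $2\rho^*\log(1/\delta)$, with a relative error that vanishes uniformly over instances once $\log(1/\delta)\gg\log K+\log\log(e/\Delta_{\min})$. We also prove that the gap factor cannot be removed from bounds that use the Gaussian width in place of $\rho^*\log K$.
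\end{abstract}

\section{Introduction}

In best arm identification, a learner makes noisy measurements of a finite set of options and must name the best one, with error probability at most $\delta$, after as few measurements as possible. In the linear version \cite{soare}, each option is a feature vector and its mean is an unknown linear function of that vector. Measuring one arm then gives information about others, and a poor arm may be the most useful one to measure.

A learner that knew the parameter could choose a fixed allocation that certifies the best arm with $O(\rho^*\log(K/\delta)+d)$ samples. Here $\rho^*$ is the quantity in the information-theoretic lower bound. Without that knowledge, the standard method is phased elimination. Phase $m$ discards the arms whose gaps exceed roughly $2^{-m}$, and each phase is charged the full cost of the oracle allocation. The resulting bounds contain a factor $\log(1/\Delta_{\min})$. Zaki, Mohan and Gopalan \cite{zaki} made this method explicit by solving its design problems with no-regret learners. Their main theorem bounds the sample complexity of their algorithm PELEG by a quantity of order
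\begin{equation}\label{eq:peleg}
\rho^*\Lambda\left(\frac{\log K}{C_\X^2}\log^2\frac{K\Lambda}{\delta}+\log\frac{K\Lambda}\delta\right),
\qquad \Lambda=\log\frac e{\Delta_{\min}},\quad C_\X=\lambda_{\min}\Big(\sum_{x}xx^\top\Big).
\end{equation}
They ask whether $C_\X$ and the second power of $\log(1/\delta)$ can be removed.

In this paper we remove both, and we also remove the leading factor $\Lambda$. For gaps at most $1$, Theorem~\ref{thm:main} replaces \eqref{eq:peleg} by $O(\rho^*\log(K\Lambda/\delta))$. Theorem~\ref{thm:sharp} gives the expected sample complexity
\[
2\rho^*\log\tfrac1\delta+O\Big(\rho^*\sqrt{\log K\log\tfrac1\delta}+\rho^*\log(K\Lambda)\Big).
\]
The hidden constants are absolute. Theorem~\ref{thm:lower} shows that the term $\rho^*\log K$ is needed even on instances whose Gaussian width is much smaller.

\subsection{Related Work}

Soare et al.\ \cite{soare} introduced the problem and the oracle allocation. Fiez et al.\ \cite{fiez} gave RAGE, whose bound has leading term $\rho^*\Lambda\log(K\Lambda/\delta)$. PELEG \cite{zaki} and its later version \cite{zaki22} combine this elimination scheme with the game-solving method of Degenne et al.\ \cite{dkm}. Two further results are closest to Theorem~\ref{thm:main}. The Peace algorithm of Katz-Samuels et al.\ \cite{peace} replaces $\rho^*\log K$ by a squared Gaussian width $\gamma^*$, but keeps a logarithmic multiplier for the number of scales. For combinatorial bandits, Chen et al.\ \cite{chen} remove $\Lambda$ from the term $\rho^*\log(1/\delta)$, but keep it on the term $\rho^*\log K$. They also prove a worst-case lower bound of order $\rho^*\log(K/\delta)$ in that setting.

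Degenne et al.\ \cite{lingame} and Jedra and Proutiere \cite{jedra} attain the leading constant $2\rho^*$ as $\delta\to0$ on a fixed instance. Theorem~\ref{thm:sharp} attains it with a remainder that is uniform over instances. Its proof first finds a candidate and then verifies it, as in Karnin \cite{karnin} and Chen et al.\ \cite{chen}. For unstructured bandits, finer constant-factor bounds than ours follow from the recent resolution of the gap-entropy conjecture \cite{aronow,yao}. Maiti et al.\ \cite{maiti} study the minimax complexity of finding an $\eps$-best arm, which is a different question from the instance-dependent one studied here. Table~\ref{tab} collects the bounds. The origins of our tools are given in Sec.~\ref{sec:overview}.

\section{Problem Statement and Notation}

We work in the transductive model of \cite{fiez}. The learner knows a set $\X$ of $n$ \emph{arms} spanning $\mathbb R^d$ and a set $\Z\subset\mathbb R^d$ of $K\ge2$ \emph{items}. The problem of \cite{zaki} is the case $\Z=\X$. Pulling $x_t\in\X$ returns $x_t^\top\theta^*+\eta_t$. Given the past and $x_t$, the noise is $1$-subgaussian, meaning that $\E e^{a\eta_t}\le e^{a^2/2}$ for all real $a$. The parameter $\theta^*\in\mathbb R^d$ is unknown, and $z^*=\arg\max_{z\in\Z}z^\top\theta^*$ is unique. The gaps are $\Delta_z=(z^*-z)^\top\theta^*$, and $\Delta_{\min},\Delta_{\max}$ are their extremes over $z\ne z^*$. An algorithm is \emph{$\delta$-PAC} if, for every such $\theta^*$, it stops almost surely and returns $z^*$ with probability at least $1-\delta$. Its number of pulls is $\tau$.

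For $w\in\mathbb R_+^\X$ let $A(w)=\sum_xw_xxx^\top$. A \emph{design} is a probability vector $\lambda$ on $\X$ with $A(\lambda)$ invertible. It defines the norm $\sigma_\lambda(y)=(y^\top A(\lambda)^{-1}y)^{1/2}$. For $c\in\Z$ and positive numbers $g=(g_z)_{z\ne c}$, put
\[
\rho(c,g)=\inf_\lambda\max_{z\ne c}\frac{\sigma_\lambda(c-z)^2}{g_z^2},\qquad \rho^*=\rho(z^*,\Delta).
\]
In the notation of \cite{zaki}, $\rho^*=1/D_{\theta^*}$. Under standard Gaussian noise every $\delta$-PAC algorithm satisfies
\begin{equation}\label{eq:lb}
\E\tau\ge2\rho^*\log\frac1{2.4\delta};
\end{equation}
see \cite{soare,fiez}, and \cite{jedra} for this constant. Our bounds use
\[
H=\rho^*+d,\qquad L=\log K+\log\log(16+\rho^*/d).
\]
Logarithms are natural, ties are broken in a fixed order, and $C$ is an absolute constant that may change between occurrences.

The \emph{standard setting} is $\Z=\X$, $d\ge2$ and $\Delta_{\max}\le1$. In this setting $H\le3\rho^*$ and $L\le C\log(K\Lambda)$, by Lemma~\ref{lem:range}. Our theorems do not assume the standard setting.

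\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
\toprule
\textbf{Algorithm}&\textbf{Sample Complexity}&\textbf{Remarks}\\
\midrule
PELEG \cite{zaki}&order \eqref{eq:peleg}&explicit\\
RAGE \cite{fiez}&$O(\Lambda\rho^*\log(K\Lambda/\delta))$&minimax oracle\\
Peace \cite{peace}&$O(\Lambda[\gamma^*+\rho^*\log(\Lambda/\delta)])$&$\gamma^*\le C\rho^*\log K$\\
Chen et al.\ \cite{chen}&$O(\rho^*\log\frac1\delta+\Lambda\rho^*\log(K\Lambda))$&combinatorial bandits\\
\cite{lingame,jedra}&$(2+o(1))\rho^*\log\frac1\delta$&$\delta\to0$, instance fixed\\
\midrule
LENS&$O(\rho^*\log(K\Lambda/\delta))$&explicit, every $\delta$\\
LENS$^+$&$2\rho^*\log\frac1\delta+O\big(\rho^*[\sqrt{\log K\log\frac1\delta}+\log(K\Lambda)]\big)$&explicit, every $\delta\le\frac12$\\
\bottomrule
\end{tabular}
\caption{Guarantees in the standard setting, except for the row for \cite{chen}. In Peace, the multiplier $\Lambda$ may also be replaced by the logarithm of a ratio of design values, which is likewise unbounded.}\label{tab}
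\end{table}

\section{Overview of Algorithmic Techniques}\label{sec:overview}

\textbf{Proportionally fair designs.} Elimination minimizes the largest variance among the surviving differences $z-z'$. This objective attends only to the longest differences, so the analysis proceeds one scale at a time. We instead minimize a weighted sum of the \emph{logarithms} of the variances. The minimizer does not change when any one difference is rescaled. This is proportional fairness in the sense of Kelly \cite{kelly}, and such logarithmic criteria are classical in experimental design \cite{lauter}. Given nonzero vectors $y_i$ and weights $q_i>0$, the routine \textsc{Fair} returns a design $\lambda$ such that
\begin{equation}\label{eq:fair}
\sum_iq_i\frac{\sigma_\lambda(y_i)^2}{\sigma_\mu(y_i)^2}\le2\sum_iq_i\qquad\text{for every design }\mu.
\end{equation}
Thus $\lambda$ is almost as good as the unknown oracle design on most of the weight. A variant, $\textsc{Balanced}(c,g,\eps)$ for $0<\eps\le\frac12$, returns a design with
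\begin{equation}\label{eq:bal}
\max_{z\ne c}\sigma_\lambda(c-z)^2/g_z^2\le e^{6\eps}\rho(c,g).
\end{equation}
Both are Frank--Wolfe iterations on smooth objectives, with an explicit stopping test and iteration count (Lemma~\ref{lem:design}).

\textbf{Tracking a design.} The routine $\textsc{Sample}(\lambda,N)$ selects $\lceil(\sqrt N+\sqrt{2d})^2\rceil$ arms with $\sum_tx_tx_t^\top\succeq NA(\lambda)$. It pulls them and returns the least-squares estimate $\hat\theta$ from these pulls alone. The selection is greedy and uses the lower barrier of Batson, Spielman and Srivastava \cite{bss} (Lemma~\ref{lem:track}). Rounding with an overhead of this order is known \cite{allenzhu}; we include a short proof for completeness. We call one use of \textsc{Sample} a \emph{round}. In a round, $z$ \emph{beats} $z'$ if
\[
\sqrt N\,\hat\theta^\top(z-z')>10\,\sigma_\lambda(z-z').
\]

\textbf{A bonus from lens depth.} We keep a distribution $p$ on $\Z$ and use the fair design for the differences $z-z'$ with weights $p(z)p(z')$. If $p(z^*)$ is small, this design may say little about $z^*$. In that case $z^*$ turns out to be an outlier in the norm $\sigma_\lambda$, and outliers can be recognized without data. Define
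\begin{equation}\label{eq:depth}
h(w)=\sum_{z\ne z'}p(z)p(z')\,\one\big\{\max(\sigma_\lambda(w-z),\sigma_\lambda(w-z'))\le\sigma_\lambda(z-z')\big\},
\qquad\bar h=\sum_wp(w)h(w),
\end{equation}
where the first sum is over ordered pairs. This is the \emph{lens depth} of Liu and Modarres \cite{lens}. The score of an item is its net weight of wins plus a bonus for low depth:
\begin{equation}\label{eq:score}
s(w)=\sum_zp(z)\big(\one\{w\text{ beats }z\}-\one\{z\text{ beats }w\}\big)+\tfrac12\big(\bar h-h(w)\big).
\end{equation}
The scores have mean zero under $p$. Our main observation is that, once $N$ is a large constant times $\rho^*$, the score of $z^*$ exceeds an absolute positive constant in most rounds. So $O(\log K)$ multiplicative updates suffice, however many scales the instance has.

\section{Algorithm and Sample Complexity Bound}

LENS (Algorithm~\ref{alg:lens}) doubles the round size $N$ from phase to phase. Each phase has two parts.
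\begin{itemize}
\item \emph{Nomination} runs multiplicative weights with the scores \eqref{eq:score}. Weights are capped, as in \cite{wk}, at $\frac12$. An item receives a vote whenever it exceeds the cap.
\item \emph{Certification} compares the nominee with every other item. It doubles the weight of each item that the nominee fails to beat, as in Clarkson's reweighting method \cite{clarkson}. If it accepts, it also returns estimates $g$ of the gaps.
\end{itemize}

\begin{algorithm}[ht]
\caption{LENS$(\alpha)$}\label{alg:lens}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State $N\gets N_k:=2^kd$, \quad $R\gets R_k:=\lceil200\log(8Kk^2/\alpha)\rceil$.
\State Let $p$ be uniform on $\Z$, and set all vote counts to zero.
\For{$R$ rounds}\Comment{Nomination}
\State $\lambda\gets\textsc{Fair}$ for the vectors $z-z'$, $z\ne z'$, with weights $p(z)p(z')$.
\State $\hat\theta\gets\textsc{Sample}(\lambda,N)$, and $\tilde p(z)\gets p(z)(1+s(z)/2)$ for all $z$.
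\If{$\tilde p(w)>\frac12$ for some $w$}
\State Give $w$ a vote. Set $p(w)\gets\frac12$ and $p(z)\gets\tilde p(z)/(2-2\tilde p(w))$ for $z\ne w$.
\Else
\State $p\gets\tilde p$.
\EndIf
\EndFor
\State Let $c$ be an item with the most votes, and set $\omega(z)\gets1$ for $z\ne c$.
\For{$R$ rounds}\Comment{Certification}
\State $\lambda\gets\textsc{Fair}$ for the vectors $c-z$, $z\ne c$, with weights $\omega(z)$.
\State $\hat\theta\gets\textsc{Sample}(\lambda,N)$. Double $\omega(z)$ for each $z\ne c$ that $c$ does not beat.
\EndFor
\If{$c$ beat each $z\ne c$ in at least $3R/4$ certification rounds}\Comment{Accept}
\State $g_z\gets$ the $\lceil R/2\rceil$-th smallest value of $\hat\theta^\top(c-z)$ over the certification rounds.
\State \Return the item $c$ and the estimates $g$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity of LENS]\label{thm:main}
For every $\delta\in(0,1)$, LENS$(\delta)$ is $\delta$-PAC. With probability at least $1-\delta$ it returns $z^*$ after
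\[
\tau\le CH\big(\log(1/\delta)+L\big)
\]
pulls, and $\E\tau$ satisfies the same bound. In the standard setting, this is
\[
\tau\le\frac C{D_{\theta^*}}\log\frac{K\log(e/\Delta_{\min})}\delta.
\]
\end{theorem}

To obtain the exact leading constant, LENS$^+$ (Algorithm~\ref{alg:plus}) runs LENS at low confidence and checks the answer with a sequential test in the style of Wald \cite{wald}. For $\delta\le\frac12$, its parameters are
\begin{equation}\label{eq:u}
\ell=\log\frac2\delta>1,\qquad J=\lfloor\log_2(2\ell+1)\rfloor,\qquad u_j=u_{J+j}=\frac{2^{j}\ell}{2^J-1}\quad(1\le j\le J).
\end{equation}

\begin{algorithm}[ht]
\caption{LENS$^+(\delta)$}\label{alg:plus}
\begin{algorithmic}[1]
\State $(c,g)\gets$ LENS$(1/\ell)$. Set $g^1\gets g$ and $S_z\gets0$ for $z\ne c$.
\For{$j=1,\dots,2J$}\Comment{Confirmation}
\State $\lambda\gets\textsc{Balanced}(c,g^j,\frac1{6\ell})$, \quad $r_j\gets\max_{z\ne c}\sigma_\lambda(c-z)^2/(g^j_z)^2$.
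\State $\hat\theta_j\gets\textsc{Sample}(\lambda,u_jr_j)$.
\State $S_z\gets S_z+u_j\big(\hat\theta_j^\top(c-z)/g^j_z-\frac12\big)$ for $z\ne c$.
\State \textbf{if} $\min_{z\ne c}S_z\ge\ell$ \textbf{then} \Return $c$.\Comment{Accept}
\State $g^{j+1}_z\gets$ the point of $[g_z/2,\,3g_z/2]$ closest to $\hat\theta_j^\top(c-z)$, for $z\ne c$.
\EndFor
\State \Return the item found by a new run of LENS$(\delta/2)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact leading constant]\label{thm:sharp}
For every $\delta\in(0,\frac12]$, LENS$^+(\delta)$ is $\delta$-PAC and
\[
\E\tau\le2\rho^*\log(1/\delta)+CH\Big(\sqrt{\log K\log(1/\delta)}+L\Big).
\]
\end{theorem}

Sec.~\ref{sec:sketch} outlines the analysis. The proofs are completed in Appendix~\ref{app:final}.

\begin{remark}
None of the three terms $\log(1/\delta)$, $\log K$ and $\log\log(1/\Delta_{\min})$ can be dropped from Theorem~\ref{thm:main}. The first is forced by \eqref{eq:lb} and the second by Theorem~\ref{thm:lower}. The third is needed along a sequence of two-armed instances \cite{farrell,lil}. In the standard setting with $\log(1/\delta)\ge L$, Theorem~\ref{thm:sharp} is within a factor $1+C\sqrt{L/\log(1/\delta)}$ of \eqref{eq:lb} on every instance.
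\end{remark}

\begin{remark}
Neither algorithm needs a bound on $\theta^*$ or on the conditioning of $\X$. \textsc{Fair} makes at most $512\,n\log n$ updates, and the depths take $O(K^3)$ comparisons. The number of operations on real numbers per pull is polynomial in $n,K,d$, and for LENS$^+$ also in $\log(1/\delta)$.
\end{remark}

\begin{remark}
On instances with $\Lambda\gamma^*\ll\rho^*\log K$, the bound of Peace can be smaller than ours for moderate $\delta$. Alternating the pulls of the two algorithms, each at confidence $\delta/2$, attains the smaller bound up to a constant factor.
\end{remark}

\section{Sketch of Sample Complexity Analysis}\label{sec:sketch}

The analysis shows that the weight of $z^*$ grows, that a phase with large enough $N$ ends with a reliable output, and that confirmation wastes few samples. Probabilities in Lemmas~\ref{lem:stop} and~\ref{lem:sound} are conditional on the history before the phase. In Lemma~\ref{lem:confirm} they are conditional on the history before confirmation.

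\textbf{1. Progress in each round.} In a round with parameters $(\lambda,N)$, call an item $z$ \emph{exposed} if $\sqrt N\Delta_z>15\,\sigma_\lambda(z^*-z)$. The best item is never exposed, and it beats each exposed item unless the noise is large.

\begin{lemma}[Key Lemma]\label{lem:key}
Let $p$ be a distribution on $\Z$ with $0<p(z)\le\frac12$ for all $z$. Let $\lambda$ satisfy \eqref{eq:fair} for the vectors $z-z'$, $z\ne z'$, with weights $p(z)p(z')$. If $\mathcal E$ is the set of exposed items, then
\[
\bar h\ge\frac14\qquad\text{and}\qquad h(z^*)\le2p(\mathcal E)+\frac{1800\rho^*}N.
\]
\end{lemma}

\textbf{Proof sketch.} The first bound holds because every triangle has a longest side. For the second, suppose that $(z,z')$ contributes to $h(z^*)$ and that neither item is exposed. Then both gaps are $O(\sigma_\lambda(z-z')/\sqrt N)$. The oracle design resolves both gaps, so it measures $z-z'$ much better than $\lambda$ does. By fairness, such pairs have little weight.

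\textbf{2. Bounding the number of phases.} When the Key Lemma is inserted in \eqref{eq:score}, the two terms in $p(\mathcal E)$ cancel and a positive constant remains. This gives the next lemma.

\begin{lemma}[Termination]\label{lem:stop}
A phase with $N\ge28800\rho^*$ accepts with probability at least $1-2e^{-R/150}$.
\end{lemma}

\textbf{3. Reliability of the output.} Call $(c,g)$ \emph{accurate} if $c=z^*$ and $\frac23\Delta_z\le g_z\le2\Delta_z$ for all $z\ne z^*$.

\begin{lemma}[Certification]\label{lem:sound}
In any phase, the probability of accepting an inaccurate pair is at most $Ke^{-R/150}$. Every accepted pair, accurate or not, satisfies $g>0$ and $\rho(c,g)\le N/25$.
\end{lemma}

\textbf{4. The leading constant.} Round $j$ of confirmation costs about $u_j\rho^*$ pulls and raises each $S_z$ by about $u_j/2$. The first $J$ rounds therefore bring the statistics close to $\ell$ at a cost close to $2\rho^*\ell$. The round sizes then restart from a constant, which keeps the overshoot small.

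\begin{lemma}[Confirmation]\label{lem:confirm}
Let $(c,g)$ be returned by a phase of LENS with round size $N$.
\begin{enumerate}
\item[(a)] Confirmation makes at most $20\ell N$ pulls.
\item[(b)] If $c\ne z^*$, it accepts with probability at most $\delta/2$.
\item[(c)] If $(c,g)$ is accurate, it makes at most $2\rho^*\ell+CH\sqrt{\ell\log K}$ pulls in expectation, and it fails to accept with probability at most $C\sqrt{(\log K)/\ell}$.
\end{enumerate}
\end{lemma}

\section{A Family of Hard Instances}

The complexity measure of Peace \cite{peace} is
\[
\gamma^*=\inf_\lambda\Big(\E\max_{z\ne z^*}\frac{(z^*-z)^\top A(\lambda)^{-1/2}\zeta}{\Delta_z}\Big)^2,\qquad\zeta\sim\mathcal N(0,I_d).
\]
The next theorem shows that Theorem~\ref{thm:main} becomes false, for any algorithm, if $\rho^*\log K$ is replaced by $\gamma^*$.

\begin{theorem}\label{thm:lower}
For every $m\ge3$ there is a set $\Z=\X\subset\mathbb R^{2^m}$ with $2^m\le K\le2\cdot4^m$, and a family of $2^m$ parameters, each of which satisfies
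\[
\Delta_{\max}\le1,\qquad\Delta_{\min}=8\cdot16^{-m},\qquad\rho^*\le16\cdot16^m,\qquad\gamma^*\le C\,16^m\log m.
\]
Under standard Gaussian noise, every $\delta$-PAC algorithm with $\delta\le\frac18$, randomized or not, has $\E\tau\ge m16^m/2200$ for some parameter in the family.
\end{theorem}

On this family, the lower bound is $\Omega(\rho^*\log K)$ and also
\[
\Omega\Big(\frac\Lambda{\log\Lambda}\big(\gamma^*+\rho^*\log\Lambda+d\Lambda\big)\Big).
\]
So at constant confidence, the multiplier $\Lambda$ in the bound of Peace is necessary up to a factor $\log\Lambda$. A lower bound of order $\rho^*\log K$ was already known for combinatorial bandits \cite{chen}. The point of Theorem~\ref{thm:lower} is the separation from $\gamma^*$.

The construction hides a path in a binary tree. An oracle can measure all levels of the path at once, while a learner has to find them one after another. The proof is in Appendix~\ref{app:lower}.

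\section{Concluding Remarks}

An explicit algorithm can match the oracle bound $\rho^*\log(K/\delta)$ up to a constant factor and an unavoidable iterated logarithm. It can do so with the exact coefficient of $\log(1/\delta)$.

The results are theoretical and we report no experiments. We have not optimized the constants, and the one in Theorem~\ref{thm:main} exceeds $10^8$, so LENS would need tuning before practical use. Two questions remain. One is whether the square-root term in Theorem~\ref{thm:sharp} is necessary. The other is whether the method can be made efficient when $\Z$ is exponentially large and given implicitly.

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Math. Programming}, 2021.
\bibitem{aronow} P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
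\bibitem{bss} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{chen} L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. \emph{COLT}, 2017.
\bibitem{clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem{dkm} R. Degenne, W. Koolen and P. M\'enard. Non-asymptotic pure exploration by solving games. \emph{NeurIPS}, 2019.
\bibitem{lingame} R. Degenne, P. M\'enard, X. Shang and M. Valko. Gamification of pure exploration for linear bandits. \emph{ICML}, 2020.
\bibitem{farrell} R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 1964.
\bibitem{fiez} T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. \emph{NeurIPS}, 2019.
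\bibitem{lil} K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{jedra} Y. Jedra and A. Proutiere. Optimal best-arm identification in linear bandits. \emph{NeurIPS}, 2020.
\bibitem{karnin} Z. Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.
\bibitem{peace} J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. \emph{NeurIPS}, 2020.
\bibitem{kelly} F. Kelly. Charging and rate control for elastic traffic. \emph{European Trans. Telecommunications}, 1997.
\bibitem{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{lauter} E. L\"auter. Experimental design in a class of models. \emph{Math. Operationsforsch. Statist.}, 1974.
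\bibitem{lens} Z. Liu and R. Modarres. Lens data depth and median. \emph{J. Nonparametric Statistics}, 2011.
\bibitem{maiti} A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\eps$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{soare} M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. \emph{NeurIPS}, 2014.
\bibitem{wald} A. Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 1945.
\bibitem{wk} M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{JMLR}, 2008.
\bibitem{yao} J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\bibitem{zaki} M. Zaki, A. Mohan and A. Gopalan. Explicit best arm identification in linear bandits using no-regret learners. arXiv:2006.07562, 2020.
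\bibitem{zaki22} M. Zaki, A. Mohan and A. Gopalan. Improved pure exploration in linear bandits with no-regret learning. \emph{IJCAI}, 2022.
\end{thebibliography}

\appendix

\section{Glossary of symbols}
\begin{enumerate}
\item $n,K,d$: the number of arms, the number of items, and the dimension.
\item $\sigma_\lambda(y)=\|y\|_{A(\lambda)^{-1}}$: the norm defined by the design $\lambda$.
\item $\rho(c,g)$: the optimal design value for candidate $c$ and gaps $g$; $\rho^*=\rho(z^*,\Delta)$.
\item $\rho_\mu=\max_{z\ne z^*}\sigma_\mu(z^*-z)^2/\Delta_z^2$, so that $\rho^*=\inf_\mu\rho_\mu$.
\item $H=\rho^*+d$, \ $L=\log K+\log\log(16+\rho^*/d)$, \ $\Lambda=\log(e/\Delta_{\min})$.
\item $N,R$: the round size and the number of rounds in each part of a phase.
\item $p,\omega$: the nomination weights and the certification weights.
\item $h,\bar h,s$: depth, mean depth and score, defined in \eqref{eq:depth} and \eqref{eq:score}.
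\item $\ell,J,u_j$: the confirmation parameters, defined in \eqref{eq:u}.
\end{enumerate}

\section{Technical lemmas}

\subsection{Computing the designs}

The routine takes nonzero vectors $y_i$, positive weights $q_i$ normalized to sum to $1$, an exponent $\beta\ge0$, and $\eps\in(0,\frac12]$. For a positive vector $w\in\mathbb R^\X$ define
\[
v_i(w)=y_i^\top A(w)^{-1}y_i,\qquad
\pi_i(w)=\frac{q_iv_i(w)^\beta}{\sum_jq_jv_j(w)^\beta},\qquad
a_{x,i}(w)=\frac{(x^\top A(w)^{-1}y_i)^2}{v_i(w)},
\]
and let $G_x(w)=\sum_i\pi_i(w)a_{x,i}(w)$. Put $b=\eps^2/(n(1+\beta))$. Start with $\nu$ uniform on $\X$ and repeat the following two steps.
\begin{enumerate}
\item Set $w=\nu+(\eps/n)\one$. If $\max_xG_x(w)\le1+4\eps$, return $\lambda=w/(1+\eps)$.
\item Otherwise take a maximizing $x$ and update $\nu\gets(\nu+be_x)/(1+b)$.
\end{enumerate}
\textsc{Fair} is the case $\beta=0$, $\eps=\frac18$. $\textsc{Balanced}(c,g,\eps)$ is the case $y_z=(c-z)/g_z$, with $q$ uniform and $\beta=(\log K)/\eps$.

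\begin{lemma}\label{lem:design}
The routine makes at most $n(1+\beta)\eps^{-3}\log n$ updates. The outputs of \textsc{Fair} and \textsc{Balanced} satisfy \eqref{eq:fair} and \eqref{eq:bal}, respectively.
\end{lemma}

\begin{proof}
Let $\Psi(w)=\beta^{-1}\log\sum_iq_iv_i(w)^\beta$, or $\Psi(w)=\sum_iq_i\log v_i(w)$ if $\beta=0$. Consider an update at $x$ that changes $w$ to $w'$. Put $\chi=x^\top A(w)^{-1}x$. Then $a_{x,i}\le\chi\le1/w_x\le n/\eps$. The Sherman--Morrison formula gives
\[
v_i(w+be_x)=(1-t_i)v_i(w),\qquad t_i=\frac{b\,a_{x,i}}{1+b\chi}\le b\chi\le\frac\eps{1+\beta}.
\]
Since $w'\ge(w+be_x)/(1+b)$ coordinatewise, $v_i(w')\le e^{b-t_i}v_i(w)$. Using $e^{-t}\le1-t+t^2$ for $t\ge0$ when $\beta>0$, and directly when $\beta=0$, we obtain
\begin{align*}
\Psi(w')-\Psi(w)&\le b-\Big(1-\frac{\beta\eps}{1+\beta}\Big)\sum_i\pi_it_i
\le b-\Big(1-\frac{\beta\eps}{1+\beta}\Big)\Big(1-\frac\eps{1+\beta}\Big)bG_x\\
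&\le b-(1-\eps)(1+4\eps)b\le-\eps b.
\end{align*}
Each $w_x$ starts at $(1+\eps)/n$ and never exceeds $1+\eps$. So $v_i$ never falls below $1/n$ times its initial value, and $\Psi$ falls by at most $\log n$ in total. This bounds the number of updates.

For any design $\mu$, Cauchy--Schwarz gives $v_i(w)^2\le\sigma_\mu(y_i)^2\sum_x\mu_x(x^\top A(w)^{-1}y_i)^2$. Equivalently, $v_i(w)/\sigma_\mu(y_i)^2\le\sum_x\mu_xa_{x,i}(w)$. At termination $\sigma_\lambda(y_i)^2=(1+\eps)v_i(w)$, so
\begin{equation}\label{eq:station}
\sum_i\pi_i\frac{\sigma_\lambda(y_i)^2}{\sigma_\mu(y_i)^2}\le(1+\eps)(1+4\eps).
\end{equation}
For \textsc{Fair} we have $\pi=q$, and the right side is $27/16$. This proves \eqref{eq:fair}.

For \textsc{Balanced}, write $V_i=\sigma_\lambda(y_i)^2$. By \eqref{eq:station} and the power mean inequality,
\[
e^{5\eps}\max_i\sigma_\mu(y_i)^2\ge\frac{\sum_iq_iV_i^{\beta+1}}{\sum_iq_iV_i^\beta}\ge\Big(\sum_iq_iV_i^\beta\Big)^{1/\beta}\ge K^{-1/\beta}\max_iV_i=e^{-\eps}\max_iV_i.
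\]
Taking the infimum over $\mu$ proves \eqref{eq:bal}.
\end{proof}

\subsection{Tracking lemma}

Given a design $\lambda$ and a real number $N>0$, put
\[
T=\lceil(\sqrt N+\sqrt{2d})^2\rceil,\qquad\phi=\sqrt{d/(2N)},\qquad b=1/(1+2\phi),\qquad\tilde x=A(\lambda)^{-1/2}x.
\]
Starting from $M_0=(d/\phi)I$, the routine \textsc{Sample} selects, for $t=1,\dots,T$,
\[
x_t\in\arg\max_{x\in\X}\frac{\tilde x^\top M_{t-1}^{-2}\tilde x}{1+\tilde x^\top M_{t-1}^{-1}\tilde x},\qquad M_t=M_{t-1}+\tilde x_t\tilde x_t^\top-bI.
\]

\begin{lemma}\label{lem:track}
The matrix $V=\sum_{t\le T}x_tx_t^\top$ satisfies $V\succeq NA(\lambda)$. For each $y\ne0$ fixed before the round,
\[
\xi(y):=\sqrt N\,y^\top(\hat\theta-\theta^*)/\sigma_\lambda(y)
\]
is $1$-subgaussian given the history before the round.
\end{lemma}

\begin{proof}
We show by induction that $M_t\succ0$ and $\tr M_t^{-1}\le\phi$. This holds for $t=0$. Write $M=M_{t-1}$ and $M'=M+\tilde x_t\tilde x_t^\top$. Since $\sum_x\lambda_x\tilde x\tilde x^\top=I$, the $\lambda$-averages of the numerator and denominator in the selection rule are $\tr M^{-2}$ and $1+\tr M^{-1}\le1+\phi$. The largest ratio is at least the ratio of the averages. By Sherman--Morrison,
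\[
\tr(M')^{-1}\le\tr M^{-1}-\frac{\tr M^{-2}}{1+\phi}.
\]
The ordered eigenvalues of $M'$ and $M$ satisfy $m_i'\ge m_i\ge1/\phi>b$. Hence $M_t\succ0$ and
\[
\tr M_t^{-1}-\tr(M')^{-1}=\sum_i\frac b{m_i'(m_i'-b)}\le\frac b{1-b\phi}\tr M^{-2}=\frac{\tr M^{-2}}{1+\phi}.
\]
This completes the induction.

From $M_T\succ0$ we get $\sum_t\tilde x_t\tilde x_t^\top\succeq(Tb-d/\phi)I$. The coefficient is at least $N$, because $(1+2\phi)(N+d/\phi)=(\sqrt N+\sqrt{2d})^2$.

Finally, $y^\top(\hat\theta-\theta^*)=\sum_t(y^\top V^{-1}x_t)\eta_t$. The coefficients are determined before the round, and their squares sum to $y^\top V^{-1}y\le\sigma_\lambda(y)^2/N$. Successive conditioning gives the subgaussian bound.
\end{proof}

\subsection{Two elementary bounds}

\begin{lemma}\label{lem:count}
Suppose that each of $R$ adapted events has conditional probability at most $1/2000$ given the past. Then the number $B$ of events that occur satisfies $\Prob(B>R/150)\le e^{-R/150}$.
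\end{lemma}
\begin{proof}
We have $\E e^{2B}\le(1+(e^2-1)/2000)^R\le e^{R/150}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:range}
If $\Z=\X$, then $(d-1)/\Delta_{\max}^2\le\rho^*\le4d/\Delta_{\min}^2$.
\end{lemma}
\begin{proof}
By the Kiefer--Wolfowitz theorem \cite{kw}, some design has $\sigma_\lambda(x)^2\le d$ for all $x\in\X$. This gives the upper bound. For any design $\lambda$, the mean $\bar x=\sum_x\lambda_xx$ satisfies $\bar x\bar x^\top\preceq A(\lambda)$. Therefore
\[
\max_x\sigma_\lambda(x-z^*)^2\ge\sum_x\lambda_x\sigma_\lambda(x-\bar x)^2=d-\sigma_\lambda(\bar x)^2\ge d-1.\qedhere
\]
\end{proof}

\section{Proof of Key Lemma}

Draw three items independently from $p$. For $i=1,2,3$, let $F_i$ be the event that the two draws other than the $i$-th are distinct and form a longest side of the triangle in the norm $\sigma_\lambda$. Each $F_i$ has probability $\bar h$. At least one of them occurs unless all three draws coincide, which has probability $\sum_zp(z)^3\le\frac14$. Hence $3\bar h\ge\frac34$.

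Now consider the ordered pairs $(z,z')$ that contribute to $h(z^*)$. Those containing an exposed item have total weight at most $2p(\mathcal E)$. Let $(z,z')$ be any other contributing pair, and let $\mu$ be any design. Then
\begin{align*}
\sigma_\mu(z-z')&\le\sigma_\mu(z^*-z)+\sigma_\mu(z^*-z')\le\sqrt{\rho_\mu}\,(\Delta_z+\Delta_{z'})\\
&\le15\sqrt{\rho_\mu/N}\,\big(\sigma_\lambda(z^*-z)+\sigma_\lambda(z^*-z')\big)
\le30\sqrt{\rho_\mu/N}\;\sigma_\lambda(z-z').
\end{align*}
The third inequality holds because neither item is exposed, and the fourth because the pair contributes to $h(z^*)$. The chain is also valid if $z$ or $z'$ equals $z^*$.

Each such pair therefore has $\sigma_\lambda(z-z')^2/\sigma_\mu(z-z')^2\ge N/(900\rho_\mu)$. By \eqref{eq:fair}, their total weight is at most $1800\rho_\mu/N$. Taking the infimum over $\mu$ finishes the proof.\qed

\section{Proof of the termination bound}\label{app:stop}

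In a given round, call a pair of distinct items $\{z,z'\}$ \emph{noisy} if $|\xi(z-z')|>5$. By Lemma~\ref{lem:track}, a fixed pair is noisy with conditional probability at most $2e^{-25/2}<1/128000$. If $\{z^*,z\}$ is not noisy, then $z$ does not beat $z^*$. If in addition $z$ is exposed, then $z^*$ beats $z$.

Let $\mathcal N$ be the set of $z\ne z^*$ for which $\{z^*,z\}$ is noisy. Call a round \emph{spoiled} if $\mathcal N$ has mass more than $\frac1{64}$ under the distribution in use at the start of the round. This distribution is $p$ during nomination and the normalization of $\omega$ during certification. By Markov's inequality, a round is spoiled with conditional probability at most $1/2000$.

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
By Lemma~\ref{lem:count}, with probability at least $1-2e^{-R/150}$, each part of the phase has at most $R/150$ spoiled rounds. We show that the phase accepts on this event. Recall that $R\ge200\log K$.

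\emph{Nomination.} The win term in \eqref{eq:score} is antisymmetric and the bonus is centered, so $\sum_zp(z)s(z)=0$. Also $s\ge-\frac32$. Thus $\tilde p$ is a distribution with $\tilde p\ge p/4$. At most one item exceeds the cap, and capping preserves the property $0<p\le\frac12$.

In an unspoiled round, the Key Lemma and $N\ge28800\rho^*$ give
\[
s(z^*)\ge p(\mathcal E)-2p(\mathcal N)+\frac12\Big(\frac14-2p(\mathcal E)-\frac1{16}\Big)=\frac3{32}-2p(\mathcal N)\ge\frac1{16}.
\]
If $z^*$ receives a vote, its weight becomes $\frac12$, so it does not decrease. If $z^*$ receives no vote, its new weight is at least $\tilde p(z^*)$. In that case its weight is multiplied by at least $33/32$ in an unspoiled round, and by at least $1/4$ in a spoiled round.

Let $B$ count the spoiled rounds, and let $G$ count the unspoiled rounds with no vote for $z^*$. Then $K^{-1}(33/32)^G4^{-B}\le1$. Since $\log(33/32)\ge1/33$, this gives $G\le33\log K+46B$. The number of rounds with no vote for $z^*$ is thus at most
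\[
G+B\le\frac{33R}{200}+\frac{47R}{150}<\frac R2.
\]
At most one vote is cast per round, so $c=z^*$.

\emph{Certification.} If $z\ne z^*$ is not exposed, then $\sigma_\lambda(z^*-z)^2/\sigma_\mu(z^*-z)^2\ge N/(225\rho_\mu)$ for every design $\mu$. By \eqref{eq:fair}, these items carry at most a fraction $450\rho^*/N\le\frac1{64}$ of the weight $\omega$. In an unspoiled round, the unbeaten items therefore carry at most a fraction $\frac1{32}$, and the total weight grows by a factor of at most $33/32$. In a spoiled round it at most doubles.

An item that is unbeaten in $f$ rounds has final weight $2^f$. Hence $2^f\le K(33/32)^R2^{R/150}$, and
\[
f\le\frac{R/200+R/32}{\log2}+\frac R{150}<\frac R4.
\]
So the phase accepts.
\end{proof}

\section{Justification of stopping criteria}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Condition on the nomination rounds, so that $c$ is fixed. By Lemma~\ref{lem:count} and a union bound, with probability at least $1-Ke^{-R/150}$, each pair $\{c,z\}$ is noisy in at most $R/150$ certification rounds. Suppose that this holds and that the phase accepts.

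Fix $z\ne c$ and put $D=(c-z)^\top\theta^*$. In more than $R/2$ rounds, $c$ beats $z$ and the pair is not noisy. In each of these rounds, $\hat D=\hat\theta^\top(c-z)$ satisfies
\[
|\hat D-D|\le5\sigma_\lambda(c-z)/\sqrt N<\hat D/2.
\]
Thus $D>0$ and $\hat D\in[\frac23D,2D]$. The median $g_z$ lies in the same interval. This holds for all $z\ne c$, so $(c,g)$ is accurate.

For the second claim, assume only that the phase accepts. Let $\lambda_1,\dots,\lambda_R$ be the certification designs and let $\bar\lambda$ be their average. Fix $z\ne c$. In at least $3R/4$ rounds $c$ beats $z$, and in at least $R/2$ rounds $\hat D\le g_z$. So in at least $R/4$ rounds, $10\,\sigma_{\lambda_t}(c-z)<\sqrt Ng_z$. In particular $g_z>0$.

The function $\sigma_\lambda(y)^{-2}=\min\{v^\top A(\lambda)v:v^\top y=1\}$ is concave in $\lambda$. Hence $\sigma_{\bar\lambda}(c-z)^{-2}\ge25/(Ng_z^2)$ for every $z\ne c$, which gives $\rho(c,g)\le N/25$.
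\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confirm}]
Write $U_j=u_1+\dots+u_j$. From \eqref{eq:u},
\begin{equation}\label{eq:ufacts}
1\le u_1\le3,\quad u_{j+1}\le2u_j,\quad U_J=2\ell,\quad U_{2J}=4\ell,\quad 2J\le\sum_{j\le2J}\sqrt{u_j}\le10\sqrt\ell.
\end{equation}
For the analysis, let confirmation continue through all $2J$ rounds, without counting the pulls made after acceptance. Put
\[
\zeta_{j,z}=\sqrt{u_j}\,(\hat\theta_j-\theta^*)^\top(c-z)/g^j_z.
\]
By Lemma~\ref{lem:track} and the definition of $r_j$, this variable is conditionally $1$-subgaussian. The increment of $S_z$ in round $j$ is
\begin{equation}\label{eq:inc}
u_j\Big(\frac{(c-z)^\top\theta^*}{g^j_z}-\frac12\Big)+\sqrt{u_j}\,\zeta_{j,z}.
\end{equation}

(a) We have $g^j\ge g/2$. By \eqref{eq:bal} and Lemma~\ref{lem:sound}, $r_j\le4e\rho(c,g)\le N$. Since $2d\le N$ and $u_j\ge1$, round $j$ makes at most $4u_jN+1\le5u_jN$ pulls. Now sum over $j$.

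(b) If $c\ne z^*$, the increment of $S_{z^*}$ is at most $\sqrt{u_j}\zeta_{j,z^*}-u_j/2$. So $\exp(S_{z^*})$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^\ell$ with probability at most $e^{-\ell}=\delta/2$.

(c) \emph{Accumulated error.} Accuracy gives $\Delta_z\in[g_z/2,3g_z/2]$, so $g^j_z/\Delta_z\in[\frac13,3]$ for all $j$. Define
\[
\epsilon_j=\max_{z\ne c}|g^j_z/\Delta_z-1|,\qquad\Xi_j=\max_{z\ne c}|\zeta_{j,z}|,\qquad Q=\sum_{j\le2J}\big(u_j\epsilon_j+\sqrt{u_j}\,\Xi_j\big).
\]
We have $\epsilon_1\le1$. Projection onto an interval containing $\Delta_z$ does not increase the distance to $\Delta_z$, so $\epsilon_{j+1}\le3\Xi_j/\sqrt{u_j}$. The subgaussian maximal inequality gives $\E\Xi_j\le\sqrt{2\log(2K)}\le2\sqrt{\log K}$. With \eqref{eq:ufacts},
\begin{equation}\label{eq:Q}
\E Q\le3+7\sum_j\sqrt{u_j}\,\E\Xi_j\le3+140\sqrt{\ell\log K}.
\end{equation}

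\emph{Stopping.} Since $1/t\ge2-t$ for $t>0$, we have $\Delta_z/g^j_z\ge1-\epsilon_j$. By \eqref{eq:inc}, every $S_z$ is at least $U_j/2-Q$ after round $j$. So confirmation accepts whenever $Q\le\ell$. Markov's inequality and \eqref{eq:Q} give the stated failure probability.

Let $j^*$ be the last round actually run. We claim that
\begin{equation}\label{eq:U}
U_{j^*}\le2\ell+4Q+3.
\end{equation}
This is clear if $j^*\le J$. Suppose that $j^*=J+i$ with $i\ge1$. Round $j^*-1$ did not accept, so $U_{j^*-1}-2\ell=(2^{i-1}-1)u_1<2Q$. Then $U_{j^*}-2\ell=2(2^{i-1}-1)u_1+u_1\le4Q+3$, as claimed.

\emph{Cost.} Let $t_j=\max_z\Delta_z/g^j_z\le3$. Then $t_j^2\le1+12\epsilon_j$, because $t^2-1=t(t+1)(1-1/t)$. By \eqref{eq:bal},
\[
r_j\le e^{1/\ell}t_j^2\rho^*\le(1+2/\ell)\,t_j^2\rho^*.
\]
This gives both $r_j\le(1+12\epsilon_j+18/\ell)\rho^*$ and $r_j\le27\rho^*$. With \eqref{eq:U},
\[
\sum_{j\le j^*}u_jr_j\le\rho^*(U_{j^*}+12Q+72)\le\rho^*(2\ell+16Q+75).
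\]
Round $j$ makes at most $u_jr_j+2\sqrt{2d\,u_jr_j}+3d$ pulls. By \eqref{eq:ufacts}, the last two terms sum over $j$ to at most $10\sqrt\ell\,(2\sqrt{54d\rho^*}+3d)\le CH\sqrt\ell$. Taking expectations and using \eqref{eq:Q} proves (c).
\end{proof}

\section{Proof of bounds on sample complexity}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider LENS$(\alpha)$ with $\alpha\in(0,1)$. The choice of $R_k$ gives $e^{-R_k/150}\le\alpha/(8Kk^2)$. By Lemma~\ref{lem:sound},
\begin{equation}\label{eq:acc}
\Prob(\text{the output is inaccurate})\le\sum_{k\ge1}\frac\alpha{8k^2}\le\frac\alpha4.
\end{equation}
Let $k^*$ be the least $k\ge1$ with $N_k\ge28800\rho^*$. Then $N_{k^*}\le\max(2d,57600\rho^*)$ and $k^*\le C\log(16+\rho^*/d)$. Hence
\[
N_{k^*}R_{k^*}\le CH\big(\log(1/\alpha)+L\big).
\]
Let $\kappa$ be the last phase. By Lemma~\ref{lem:stop}, each phase $k\ge k^*$ fails to accept with conditional probability at most $\alpha/8$. So
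\begin{equation}\label{eq:tail}
\Prob(\kappa\ge k^*+j)\le(\alpha/8)^j\qquad(j\ge0),
\end{equation}
and $\kappa$ is almost surely finite.

Since $N_k\ge2d$ is an integer, a round of phase $k$ makes at most $4N_k$ pulls. Thus $\tau\le\sum_{k\le\kappa}8N_kR_k\le16N_\kappa R_\kappa$. By \eqref{eq:acc} and \eqref{eq:tail}, with probability at least $1-3\alpha/8$ the output is accurate and $\tau\le16N_{k^*}R_{k^*}$.

For $j\ge1$ we have $R_{k^*+j}\le R_{k^*}+1+400\log(1+j)\le(1+j)R_{k^*}$. So \eqref{eq:tail} also gives
\begin{equation}\label{eq:moments}
\E\tau\le16N_{k^*}R_{k^*}\sum_{j\ge0}(1+j)4^{-j},\qquad\E N_\kappa^2\le N_{k^*}^2\sum_{j\ge0}2^{-j}\le CH^2.
\end{equation}
Take $\alpha=\delta$. The form of the bound in the standard setting follows from Lemma~\ref{lem:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Each part of LENS$^+$ ends almost surely. A wrong answer comes either from confirmation or from the final run of LENS. By Lemma~\ref{lem:confirm}(b) and Theorem~\ref{thm:main}, each has probability at most $\delta/2$. We now bound the expected cost of the three parts.

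By Theorem~\ref{thm:main}, the first run of LENS costs at most $CH(L+\log\ell)$.

Let $F$ be the event that this run returns an inaccurate pair. By \eqref{eq:acc}, $\Prob(F)\le1/\ell$. Lemma~\ref{lem:confirm}(a), Cauchy--Schwarz and \eqref{eq:moments} bound the cost of confirmation on $F$ by
\[
20\ell\,\E[N_\kappa\one_F]\le20\ell\sqrt{\E N_\kappa^2\cdot\Prob(F)}\le CH\sqrt\ell.
\]
By Lemma~\ref{lem:confirm}(c), its cost outside $F$ is at most $2\rho^*\ell+CH\sqrt{\ell\log K}$.

The final run takes place with probability at most $\min\{1,\,1/\ell+C\sqrt{(\log K)/\ell}\}$. Its conditional expected cost is at most $CH(\ell+L)$. It therefore contributes at most $CH(\sqrt{\ell\log K}+L)$.

Add these bounds and use $\ell=\log(1/\delta)+\log2\le2\log(1/\delta)$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\subsection{Construction}

Put $\eps=4^{-m}$. A \emph{node} is a word over $\{\pm1\}$ of length less than $m$, possibly empty. A \emph{leaf} is a word of length $m$. Write $|v|$ for the length of $v$, $v|j$ for its prefix of length $j$, and $a(u,v)$ for the length of the longest common prefix of $u$ and $v$. Index the $d=2^m$ coordinates by the nodes and one further symbol $o$.

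For a leaf $u$, let $D_u$ be the diagonal matrix with entry $1$ at $o$ and entry $2^{a(u,v)-|v|}$ at each node $v$. Take a $d\times d$ Sylvester--Hadamard matrix whose column $o$ consists of ones. For every leaf $u$, the set $\Z=\X$ contains
\begin{itemize}
\item the vector $z_u=\sum_{j=0}^{m-1}4^{-j}u_{j+1}e_{u|j}$, and
\item the \emph{probes} $D_uf$, where $f$ ranges over the rows of the Hadamard matrix.
\end{itemize}
Thus $2^m\le K\le2\cdot4^m$. Assign to each arm $x$ one leaf $u$ that generates it, called its \emph{home}. Then $|x_v|\le(D_u)_{vv}$ at every node $v$.

For a word $v$ of length at most $m$, let
\[
\theta^v=-\tfrac12e_o+\eps\sum_{j<|v|}v_{j+1}e_{v|j}.
\]
The family in Theorem~\ref{thm:lower} consists of the $\theta^w$ with $w$ a leaf.

\subsection{The gaps, $\rho^*$ and $\gamma^*$}

Fix a leaf $w$. Under $\theta^w$, the mean of $z_w$ is $\eps\sum_{j<m}4^{-j}$. If $a(u,w)=i<m$, then the mean of $z_u$ is smaller by
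\[
\eps\Big(2\cdot4^{-i}+\sum_{i<j<m}4^{-j}\Big)\in[2\eps4^{-i},\,3\eps].
\]
Each probe has mean within $m\eps\le\frac18$ of $-\frac12$, so its gap lies in $[\frac14,1]$. Hence $z^*=z_w$, $\Delta_{\max}\le1$ and $\Delta_{\min}=8\cdot16^{-m}$.

The uniform design on the probes $D_wf$ has $A(\lambda)=D_w^2$. For $z\ne z_w$ put $y_z=D_w^{-1}(z_w-z)/\Delta_z$.

If $z=z_u$ and $a(u,w)=i$, the nonzero coordinates of $\eps y_z$ are bounded in absolute value as follows, for $k\ge1$:
\[
1\ \text{ at }w|i,\qquad\tfrac124^{-k}\ \text{ at }w|(i+k),\qquad\tfrac122^{-k}\ \text{ at }u|(i+k).
\]
If $z$ is a probe, every coordinate of $y_z$ is at most $2^{m-1}\cdot2\cdot4=4\cdot2^m$ in absolute value. In both cases $\|y_z\|_2\le\|y_z\|_1\le4/\eps$. So $\rho^*\le16/\eps^2$.

Let $\zeta\sim\mathcal N(0,I_d)$. For $0\le k<m$, let $M_k$ be the maximum of $|\zeta_v|$ over nodes with $|v|-a(w,v)=k$. There are at most $m2^k$ such nodes, so $\E M_k\le\sqrt{2\log(m2^{k+1})}$. The coordinate bounds give
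\[
\E\max_z|y_z^\top\zeta|\le\frac2\eps\sum_{k<m}2^{-k}\E M_k+4\cdot2^m\,\E\|\zeta\|_1\le\frac{C\sqrt{\log m}}\eps.
\]
Hence $\gamma^*\le C16^m\log m$.

\subsection{The number of pulls}

Fix a $\delta$-PAC algorithm with $\delta\le\frac18$, and let $u^t$ be the home of its $t$-th pull. Under $\theta^w$, define for $0\le i<m$
\[
W_i=\sum_{t\le\tau}4^{a(u^t,w)-i}\,\one\{a(u^t,w)\le i\}.
\]
Summing a geometric series gives $\sum_iW_i\le\frac43\tau$. Put $n_0=1/(200\eps^2)$. We will show that $\E W_i\ge n_0/8$ for each $i$ when $w$ is a uniformly random leaf.

\emph{Truncation.} Fix a node $v$ of length $i$, and let $w$ be uniform among the leaves extending $v$. Give an arm $x$ with home $u$ the charge $\psi(x)=4^{a(u,v)-i}\in[4^{-m},1]$. Observe the algorithm until it stops or the total charge of its pulls reaches $n_0$. This truncated transcript has bounded length and total charge at most $n_0+1$. Include the algorithm's random seed in the transcript, and let $P_v$ and $P_w$ be its laws under $\theta^v$ and $\theta^w$. No correctness guarantee under $\theta^v$ is used.

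\emph{Change of measure.} For an arm $x$ with home $u$,
\[
|x^\top(\theta^w-\theta^v)|\le\eps\sum_{j=i}^{m-1}2^{-\max(j-a(u,w),\,0)}.
\]
If $u$ does not extend $v$, then $a(u,w)=a(u,v)<i$, and the right side is at most $2\eps\sqrt{\psi(x)}$. If $u$ extends $v$, then $\psi(x)=1$, and the right side is at most $\eps(Y+2)$ with $Y=a(u,w)-i$. Since $\Prob(Y\ge k)\le2^{-k}$, we have $\E(Y+2)^2\le11$. In both cases, the average over $w$ of $(x^\top(\theta^w-\theta^v))^2$ is at most $11\eps^2\psi(x)$.

The law $P_v$ does not depend on the choice of $w$ below $v$. So the chain rule for relative entropy gives
\[
\E_w\,\mathrm{KL}(P_v\,\|\,P_w)\le\tfrac{11}2\eps^2(n_0+1)\le\tfrac1{32},
\]
where we used $\eps^2\le16^{-3}$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_v$ and $P_w$ is at most $\frac18$ on average over $w$.

\emph{Conclusion.} Let $F_w$ be the set of truncated transcripts for which one of the following holds:
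\begin{enumerate}
\item[(i)] the charge reaches $n_0$, and the pulls whose homes do not extend $w|(i+1)$ have total charge at least $n_0/2$;
\item[(ii)] the algorithm stops before the charge reaches $n_0$, and its answer is not $z_w$.
\end{enumerate}
Every transcript lies in $F_w$ for at least half of the leaves $w$ extending $v$. Indeed, a home extends at most one of the two children of $v$. So if the charge reaches $n_0$, then (i) holds for all $w$ below at least one child. Otherwise (ii) holds for all $w$ but at most one, and there are at least two such leaves.

Hence $\E_wP_v(F_w)\ge\frac12$, and so $\E_wP_w(F_w)\ge\frac38$. Alternative (ii) has $P_w$-probability at most $\frac18$, so (i) has average probability at least $\frac14$. The pulls counted in (i) satisfy $a(u^t,w)=a(u^t,v)\le i$, so (i) implies $W_i\ge n_0/2$. Averaging over $v$ gives $\E W_i\ge n_0/8$.

For a uniformly random leaf $w$ we conclude that
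\[
\E\tau\ge\frac34\cdot\frac{mn_0}8=\frac{3m16^m}{6400}\ge\frac{m16^m}{2200}.
\]
Some leaf attains at least this average, which proves Theorem~\ref{thm:lower}.\qed

\end{document}
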